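\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example*}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BLT}{\mathsf{BLT}}
\newcommand{\sens}{\mathsf{sens}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bG}{\bm{G}}\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}
\newcommand{\bU}{\bm{U}}\newcommand{\bW}{\bm{W}}\newcommand{\bP}{\bm{\Pi}}
\newcommand{\bL}{\bm{\Lambda}}\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bg}{\bm{g}}\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\ba}{\bm{\alpha}}\newcommand{\bl}{\bm{\lambda}}
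\newcommand{\bb}{\bm{\beta}}\newcommand{\one}{\bm{1}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

\title{The Price of Closure under Inversion for Buffered Linear Toeplitz (BLT)
Matrices in Multi-Epoch Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McMahan and Pillutla proved that positive Buffered Linear Toeplitz (BLT) matrices have BLT inverses, and asked whether larger classes give better private mechanisms. We answer this asymptotically for the max loss of prefix sums over $k$ fixed-order epochs of $b$ steps, without amplification. As $b\to\infty$, the best loss at any degree $d\ge\ln^2 b$ is
\[
(1+o(1))\,\sqrt{k}\,\Big(\sqrt{k+\pi^{-2}\ln^2 r}+\pi^{-1}\ln(b/r)\Big).
\]
Here $r=1$ for positive BLTs, $r=\min\{\ln d,b\}$ for the largest inversion-closed class of BLTs with decays in $[-1,1]$, and $r=\min\{d,b\}$ for general linear recurrences. For $k\sim\pi^{-2}\ln^2 b$, positive BLTs of any degree therefore have asymptotically at least twice the variance of the best Toeplitz mechanism. A constant-factor improvement on them costs polynomially many buffers with general recurrences, and exponentially more within the inversion-closed class.
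\end{abstract}

\section{Introduction}

For a power series $f(x)=\sum_{t\ge0}c_tx^t$, let $T_n(f)$ be the $n\times n$ lower-triangular Toeplitz matrix with first column $c_0,\dots,c_{n-1}$. The (diagonal) Buffered Linear Toeplitz matrix~\cite{DMPST} with scales $\ba\in\R^d$ and decays $\bl\in\R^d$ is
\begin{equation}\label{eq:blt}
\BLT_n(\ba,\bl)=T_n\Big(1+\sum_{i=1}^d\frac{\alpha_ix}{1-\lambda_ix}\Big).
\end{equation}
These matrices generate correlated noise for differential privacy using $d$ buffers of memory. McMahan and Pillutla~\cite{MP} call attention to the BLTs with positive scales of sum less than one and distinct decays in $(0,1)$. They prove that the inverse of such a matrix is a BLT of the same degree, with decays in $(-1,1)$.

They close with three questions. How large can a class with such an inversion theorem be? Which class should one optimize over? Do general linear recurrences give a strict improvement, beyond what banded matrices already provide?

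We determine, to leading order, what these enlargements can gain for prefix sums when the data is processed in the same order in every epoch and the epochs are long. Our main result is that closure under inversion, with real decays in $[-1,1]$, has an exponential price. At degree $d$, the largest such class gains only what about $\ln d$ additional buffers gain in a general recurrence. This remains true when $d$ is far larger than the matrix size, and however large the scales are. The gain at stake is a factor of up to $\sqrt2$ in the max loss. Positive BLTs obtain none of it, and neither do Toeplitz matrices whose bandwidth is at most one epoch.

Section~\ref{sec:bg} defines the loss and the classes, and Section~\ref{sec:main} states the results. Section~\ref{sec:tools} reduces the main theorem to three propositions, which are proved in Section~\ref{sec:proofs}.

\section{Background}\label{sec:bg}

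Let $\bA=T_n(1/(1-x))$ be the prefix sum workload. Given a strategy matrix $\bC$ and a stream $\bG\in\R^{n\times m}$, the matrix mechanism releases $\bA(\bG+\bC^{-1}\bm Z)$. The entries of $\bm Z$ are i.i.d.\ Gaussian, with standard deviation proportional to the sensitivity of $\bC$.

We use \emph{cyclic participation}, introduced in~\cite{CMRT} as fixed-epoch-order participation. There are $n=kb$ steps, and each data item has a slot $j\in[b]$. The item can contribute only at steps $j,j+b,\dots,j+(k-1)b$. Thus $\sens(\bC)$ is the maximum of $\fro{\bC\bG}$ over all $\bG$ whose rows have norm at most $1$ and vanish outside the steps of a single slot. No amplification by sampling is used. The \emph{max loss} is
\[
L(\bC)=\sens(\bC)\cdot\|\bB\|_{\mathsf{row}},\qquad \bB=\bA\bC^{-1},
\]
where $\|\cdot\|_{\mathsf{row}}$ is the largest row norm. At a fixed privacy level, the largest variance of a released prefix sum is proportional to $L(\bC)^2$.

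A \emph{Toeplitz strategy} is a matrix $\bC=T_n(f)$ with $f$ real and $f(0)=1$. The normalization is harmless because $L$ is scale invariant. For such a strategy, $\|\bB\|_{\mathsf{row}}=\|\bb\|$, where $\bb$ is the first column of $\bB$. We write $L^\star$ for the infimum of $L$ over all Toeplitz strategies.

\paragraph{Parameter Restrictions}
We compare three classes of degree at most $d$.
\begin{itemize}
\item $\cP_d$, the \emph{positive BLTs}: matrices \eqref{eq:blt} with at most $d$ terms, $\alpha_i>0$, $\sum_i\alpha_i<1$, and distinct $\lambda_i\in(0,1)$.
\item $\cR_d$, the \emph{real inversion-closed BLTs}: matrices \eqref{eq:blt} such that $\BLT_N(\ba,\bl)^{-1}=\BLT_N(\hat\ba,\hat\bl)$ for all sizes $N$, where $\ba,\hat\ba\in\R^d$ are arbitrary and $\bl,\hat\bl\in[-1,1]^d$.
\item $\cG_d$, the \emph{general recurrences}: matrices $T_n(q/p)$, where $p,q$ are real polynomials of degree at most $d$ with $p(0)=q(0)=1$.
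\end{itemize}
Theorem~1 of~\cite{MP} gives $\cP_d\subseteq\cR_d$, and clearly $\cR_d\subseteq\cG_d$. By definition, $\cR_d$ contains every family of degree-$d$ BLTs with decays in $[-1,1]$ that is closed under inversion in the sense of~\cite{MP}. The bound on the decays excludes exponentially growing buffers.\footnote{Some such bound is needed for an exponential lower bound. Let $p(x)=\prod_{i=1}^{n-1}(1-ix)$ and $q(x)=p(x)f(\delta x)\bmod x^n$. For small $\delta$, the polynomial $q$ has $n-1$ simple real roots, and $q(x/\delta)/p(x/\delta)\equiv f\bmod x^n$. So with unbounded decays, degree $n-1$ reproduces any $n\times n$ Toeplitz strategy.}

\paragraph{Notation Summary}
Put $\ell=\pi^{-1}\ln b$. For $1\le r\le b$, define
\[
u_r=\frac{\ln r}{\pi},\qquad v_r=\frac{\ln(b/r)}{\pi},\qquad
\Phi(r)=\sqrt k\,\Big(\sqrt{k+u_r^2}+v_r\Big),
\]
and set $\Phi(r)=\Phi(b)$ for $r>b$. The function $\Phi$ decreases from $\Phi(1)=k+\sqrt k\,\ell$ to $\Phi(b)=\sqrt{k^2+k\ell^2}$. It is $\sqrt k$-Lipschitz in $u_r$ and at least $\sqrt k\,\ell$, so
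\begin{equation}\label{eq:slow}
\Phi(tr)\ge\Big(1-\frac{\ln t}{\ln b}\Big)\Phi(r)\qquad\text{for } r,t\ge1.
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The leading $h\times h$ blocks of $\bA,\bB,\bC$ are $\bA_h,\bB_h,\bC_h$. Constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ depend only on $\eps$. Throughout, $b$ is sufficiently large.

\section{Main Results}\label{sec:main}

One function describes all three classes. They differ in how the degree enters it.

\begin{theorem}\label{thm:main}
Under cyclic participation, the following hold as $b\to\infty$, uniformly in $k\ge1$, $m\ge1$ and $d\ge\ln^2b$:
\begin{enumerate}[(a)]
\item $\inf_{\bC\in\cP_d}L(\bC)=(1+o(1))\,\Phi(1)$;
\item $\inf_{\bC\in\cR_d}L(\bC)=(1+o(1))\,\Phi(\ln d)$;
\item $\inf_{\bC\in\cG_d}L(\bC)=(1+o(1))\,\Phi(d)$.
\end{enumerate}
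Moreover, $L^\star=(1+o(1))\sqrt{k^2+k\ell^2}$. Part (a) is unchanged if we also require $\sum_i\alpha_i/\lambda_i<1$.
\end{theorem}

The ratio $\Phi(1)/\Phi(b)$ is at most $\sqrt2$, with equality at $k=\ell^2$. Near that point the theorem gives the following separation.

\begin{corollary}\label{cor:sep}
Let $k=\lceil\ell^2\rceil$ and $b\to\infty$. Fix $\gamma\in(0,1)$, and put
\[
\varrho(\gamma)=\frac{\sqrt{1+\gamma^2}+1-\gamma}{\sqrt2}\in(1,\sqrt2).
\]
The least degree at which a loss of at most $\varrho(\gamma)L^\star$ is achievable is $n^{\gamma+o(1)}$ for general recurrences, and $\exp(n^{\gamma+o(1)})$ for real inversion-closed BLTs. Every positive BLT has loss at least $(\sqrt2-o(1))L^\star$.
\end{corollary}

The next theorem rules out other ways of obtaining the improvement. It also shows that the fixed order is essential. Recall that \emph{min-sep participation}~\cite{banded} lets an item contribute at any set of at most $k$ steps that are pairwise at least $b$ apart.

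\begin{theorem}\label{thm:other}
The following hold as $b\to\infty$, uniformly in $k$, $m$ and the Toeplitz strategy $\bC$.
\begin{enumerate}[(a)]
\item If $c_t\ge0$ for all $t$, or if $c_t=0$ for all $t\ge b$, then $L(\bC)\ge(1-o(1))\Phi(1)$.
\item If $\bC=\BLT_n(\ba,\bl)$ has decays in $[-1,1]$, then $L(\bC)\ge(1-o(1))\Phi(\ln(3+\|\ba\|_1))$. No assumption is made on the degree or on the inverse.
\item Under min-sep participation, the infimum of the loss over all Toeplitz strategies is $(1+o(1))\Phi(1)$. So is the infimum over $\cP_d$, for $d\ge\ln^2b$.
\end{enumerate}
\end{theorem}

\begin{example*}
Take cyclic participation with $k=\lceil\ell^2\rceil$. A general recurrence with $\lceil\sqrt b\rceil$ buffers achieves $(1+\sqrt5)/4+o(1)\approx0.81$ times the loss $\Phi(1)$. No positive BLT, no Toeplitz strategy with $b$ bands, and no real inversion-closed BLT of degree polynomial in $n$ does better than $(1-o(1))\Phi(1)$.
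\end{example*}

\paragraph{Comparison to Previous Literature}
For a single participation, Dvijotham et al.~\cite{DMPST} show that $O(\log^2(n/\delta))$ buffers come within an additive $\delta$ of the best Toeplitz loss. Corollary~\ref{cor:sep} shows that this does not extend to cyclic participation. For $k=\lceil\ell^2\rceil$, polylogarithmically many buffers cannot even reach a fixed ratio below $\sqrt2$. McMahan, Xu and Zhang~\cite{MXZ} report that positive BLTs perform well under min-sep participation, in line with Theorem~\ref{thm:other}(c).

Kalinin, McKenna, Upadhyay and Lampert~\cite{KMUL} prove that the optimal root mean squared error under min-sep participation has order $k+\sqrt k\log n$. Kalinin et al.~\cite{KRAHL} improve the upper bounds for banded inverses with little memory. They also determine, up to constants, the min-sep sensitivity of non-negative decreasing Toeplitz strategies. These results leave the leading constant open, so they do not distinguish our three classes. Andersson and Yehudayoff~\cite{AY} prove space lower bounds for multiplying exactly by a given Toeplitz matrix. Our bounds apply to every strategy in a class that achieves a given loss.

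The closest precedent for Theorem~\ref{thm:main}(b) comes from state space models. Ran-Milo et al.~\cite{RM} show that a stable real diagonal model needs exponentially large dimension \emph{or} exponentially large parameters to approximate certain oscillating kernels. Theorem~\ref{thm:other}(b) is a statement of that type. They also note that dimension $n$ represents any kernel up to time $n$ if the parameters may be large. Theorem~\ref{thm:main}(b) shows that large scales stop helping once the inverse must have real decays in $[-1,1]$ too.

\section{Technical Tools and Proof Outline}\label{sec:tools}

The map $f\mapsto T_n(f)$ preserves sums and products, and depends only on $f\bmod x^n$. In particular, $T_n(f)=\exp T_n(\log f)$ when $f(0)=1$. By Parseval's identity, $\|T_n(f)\|\le\max_{|x|\le1}|f(x)|$ when $f$ is analytic on the closed unit disc. We also use the following result.

\begin{lemma}[{\cite[Theorem 2 and its proof]{MP}}]\label{lem:mp}
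Let $f(x)=\prod_{i=1}^d(1-\hat\lambda_ix)/(1-\lambda_ix)$, where the $2d$ numbers $\lambda_i,\hat\lambda_i$ are real, non-zero and distinct. Then $f$ and $1/f$ generate BLTs with decays $\bl$ and $\hat\bl$ respectively. If $1>\lambda_1>\hat\lambda_1>\dots>\lambda_d>\hat\lambda_d>0$, then the scales of $f$ are positive and satisfy $\sum_i\alpha_i/\lambda_i<1$.
\end{lemma}

\paragraph{From Rank to Loss}
Let $\bH\in\R^{(n-b)\times b}$ be the block of $\bC$ below $\bC_b$, so that $\bH[i,j]=c_{b+i-j}$. It records how the first epoch affects the later ones. Define the \emph{carry-over rank} $\rk(\bC)$ as the least codimension of a subspace of $\R^b$ on which $\|\bH\bg\|\le\|\bg\|/n$.

\begin{proposition}\label{prop:loss}
Every Toeplitz strategy satisfies $L(\bC)\ge\big(1-O(\frac{\ln\ln b}{\ln b})\big)\,\Phi(1+\rk(\bC))$.
\end{proposition}

\begin{proposition}\label{prop:rank}
The carry-over rank obeys the following bounds.
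\begin{enumerate}[(a)]
\item If $\bC\in\cG_d$, then $\rk(\bC)\le d$.
\item If $k\le b$ and $\bC=\BLT_n(\ba,\bl)$ has decays in $[-1,1]$, then $\rk(\bC)=O(\ln^2b\cdot\ln(3+\|\ba\|_1))$.
\item If $k\le b$, $d\ge3$, $\bC\in\cR_d$ and $L(\bC)\le n$, then $\rk(\bC)=O(\ln^5b\cdot\ln d)$.
\end{enumerate}
\end{proposition}

\paragraph{Matching Constructions}
Each of the three lower bounds in Theorem~\ref{thm:main} has a matching strategy.

\begin{proposition}\label{prop:upper}
Fix a sufficiently small $\eps>0$. Let $b\ge b_0(\eps)$ and $k\ge1$, and let $J$ be an integer with $b^\eps\le J\le\eps b$.
\begin{enumerate}[(a)]
\item Some positive BLT of degree $O_\eps(\ln b)$ with $\sum_i\alpha_i/\lambda_i<1$ has loss at most $(1+O(\eps))\Phi(1)$.
\item Some member of $\cG_{3J}$ has loss at most $(1+O(\eps))\Phi(J)$.
\item Some member of $\cR_D$, with $\ln D=O_\eps(J\ln J)$, has loss at most $(1+O(\eps))\Phi(J)$.
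\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:other}(b)]
We begin with the lower bounds. Those for $L^\star$ and $\cG_d$ follow from Propositions~\ref{prop:loss} and~\ref{prop:rank}(a), together with \eqref{eq:slow}. If $k>b$, then $\Phi(b)=(1-o(1))\Phi(1)$, so the bound for $L^\star$ implies all the others. If $L(\bC)>n$, there is nothing to prove, because $n\ge\Phi(1)$. In the remaining case Proposition~\ref{prop:rank}(b,c) applies, and \eqref{eq:slow} absorbs the powers of $\ln b$. This proves Theorem~\ref{thm:other}(b) and the lower bound for $\cR_d$. The lower bound for $\cP_d$ is the case $\|\ba\|_1<1$.

For the upper bounds, fix $\eps$. Proposition~\ref{prop:upper}(a) handles $\cP_d$, since $O_\eps(\ln b)\le d$ for large $b$. Put $r=\min\{d,b\}$ for $\cG_d$, and $r=\min\{\ln d,b\}$ for $\cR_d$. If $r\le b^{2\eps}$, the same positive BLT suffices by \eqref{eq:slow}. Otherwise take $J=\lfloor r/\ln^2b\rfloor$ in Proposition~\ref{prop:upper}(b) or (c). For large $b$, this $J$ is admissible, the resulting degree is at most $d$, and $\Phi(J)=(1+o(1))\Phi(r)$. Now let $\eps\to0$. The case of $\cG_b$ gives the upper bound on $L^\star$.
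\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
We have $n=b^{1+o(1)}$, and $\Phi(b^{\gamma'})/\Phi(b)\to\varrho(\gamma')$ for each $\gamma'\in[0,1]$. The function $\varrho$ is strictly decreasing, and the classes grow with $d$. Apply Theorem~\ref{thm:main} with $\gamma'$ just above and just below $\gamma$. The last claim is the case $\gamma'=0$.
\end{proof}

The ideas behind the propositions are as follows.
\begin{itemize}
\item The term $k$ in the loss comes from frequencies near $0$. The term $\sqrt k\,\ell$ comes from frequencies above $1/b$. An item that repeats the same contribution in every epoch excites both ranges, so the two terms ordinarily add.
\item Such an item excites the upper range only near the harmonics $2\pi j/b$. Narrow notches at these harmonics reduce its effect and add almost no noise. Notching $r$ of them takes $O(r)$ buffers and replaces $\sqrt k+u_r$ by $\sqrt{k+u_r^2}$.
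\item A strategy of carry-over rank $r$ can cancel a repeated input in only $r$ directions. These directions account for at most $u_r$ of the normalized trace norm of $\bA_b$.
\item For $\bC\in\cR_d$, the coefficients of $\log f$ are moments of a measure on $[-1,1]$ of total variation at most $2d$, whatever the scales are. Hence $\log\bC$ carries over only $\ln d\cdot\mathrm{polylog}\,b$ directions. A small loss forces $\log f$ to be small, and this lets us transfer the bound to $\bC$.
\end{itemize}

\section{Full Proof Details}\label{sec:proofs}

Steps 1--4 prove the lower bounds, and Steps 5--8 prove the upper bounds.

\paragraph{Step 1: Splitting the Noise by Frequency}
We refine the usual trace norm argument (see~\cite{MNT}) so that it can be added to a low-frequency bound. We use the well-known singular values
\begin{equation}\label{eq:sv}
\sigma_i(\bA_h)=\Big(2\sin\frac{(2i-1)\pi}{4h+2}\Big)^{-1}\ge\frac{h}{\pi i},\qquad i\in[h].
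\end{equation}

\begin{lemma}\label{lem:dual}
Let $\bC$ be a Toeplitz strategy, and let $1\le r\le h\le n$ be integers. Let $\eps\in(0,\frac12]$, $\tau\in[0,1]$ and $\kappa>0$, and let $\bz\in\R^n$ be non-negative. Let $\bP$ be an orthogonal projection on $\R^h$ of rank at least $h-r$, and put $\bW=\bP+\tau(\bI-\bP)$. Then
\[
(1+\eps)\|\bb\|\Big(\|\bC\bz\|^2+\frac\kappa h\fro{\bC_h\bW}^2\Big)^{1/2}
\ge\sum_{t\le(1-\eps)n}z_t+\frac{\sqrt\kappa}{\pi}\Big(\tau\ln r+\ln\frac hr-8\ln\frac1\eps\Big).
\]
\end{lemma}

\begin{proof}
The matrix $\bB$ is the leading block of the $2n\times2n$ circulant with first column $(\bb,\bm0)$. The eigenvalues $\hat\beta_j$ of this circulant, indexed by $-n<j\le n$, satisfy $\frac1{2n}\sum_j|\hat\beta_j|^2=\|\bb\|^2$. Write this sum as $E_0+E_1$, where $E_0$ collects the indices $|j|\le\lceil\eps^{-2}\rceil$. There are at most $Q=2\lceil\eps^{-2}\rceil+1$ such indices.

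Let $\by\in\R^n$ be the uniform probability vector on the last $\lceil\eps n\rceil$ coordinates. The Fourier coefficients of $(\by,\bm0)$ satisfy $|\hat y_j|\le\min\{1,1/(\eps|j|)\}$. Hence $\|\bB^\top\by\|^2\le E_0+\eps^2E_1$, and
\begin{equation}\label{eq:low}
\sqrt{E_0+\eps^2E_1}\;\|\bC\bz\|\ge\by^\top\bA\bz\ge\sum_{t\le(1-\eps)n}z_t.
\end{equation}

Now split the circulant by the same two sets of frequencies. The first part has rank at most $Q$, and each row of the second has squared norm $E_1$. Passing to leading blocks gives $\bB_h=\bB'+\bB''$, with $\operatorname{rank}\bB'\le Q$ and $\fro{\bB''}^2\le hE_1$. Since $\bA_h\bW=\bB_h\bC_h\bW$,
\[
\sum_{i>Q}\sigma_i(\bA_h\bW)\le\sum_i\sigma_i(\bB''\bC_h\bW)\le\sqrt{hE_1}\,\fro{\bC_h\bW}.
\]
We have $\sigma_i(\bA_h\bW)\ge\tau\sigma_i(\bA_h)$, because $\bW^2\succeq\tau^2\bI$. We also have $\sigma_i(\bA_h\bW)\ge\sigma_{i+r}(\bA_h)$, because $\bI-\bW$ has rank at most $r$. Use the first bound for $Q<i\le r$ and the second for $\max\{Q,r\}<i\le h-r$. By \eqref{eq:sv},
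\begin{equation}\label{eq:high}
\sqrt{\frac{E_1}h}\,\fro{\bC_h\bW}\ge\frac\tau\pi\ln\frac{r+1}{Q+1}+\frac1\pi\ln\frac{h+1}{Q+2r+1}
\ge\frac1\pi\Big(\tau\ln r+\ln\frac hr-2\ln(Q+3)\Big).
\end{equation}
If either range is empty, its logarithm is non-positive, so \eqref{eq:high} still holds. Note that $Q+3\le\eps^{-4}$. Add \eqref{eq:low} to $\sqrt\kappa$ times \eqref{eq:high}, and apply the Cauchy--Schwarz inequality.
\end{proof}

In Steps 2 and 3 we take $\eps=1/\ln b$ and write $\Delta=\sens(\bC)\ge1$.

\paragraph{Step 2: Mixing Two Test Inputs}
First give an item a uniformly random slot and independent random signs. This yields
\begin{equation}\label{eq:signs}
\Delta^2\ge\frac1b\fro{\bC}^2\ge\frac kb\fro{\bC_b}^2.
\end{equation}
Next give it a uniformly random slot and equal signs. Let $\bU\in\R^{n\times b}$ be a stack of $k$ identity matrices. Put $\bar\bz=\one_n/b$ and $\bP_0=\bI-\one_b\one_b^\top/b$. Then
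\begin{equation}\label{eq:equal}
\Delta^2\ge\frac1b\fro{\bC\bU}^2=\|\bC\bar\bz\|^2+\frac1b\fro{\bC\bU\bP_0}^2.
\end{equation}
Random and constant test inputs are used separately in~\cite{KMUL}. The sharp bound comes from mixing them.

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Let $V$ be a subspace attaining $\rk(\bC)$, and put $r=\min\{1+\rk(\bC),b\}$. Let $\bP$ project onto $V\cap\one_b^\perp$, which has codimension at most $r$. For $\bg\in V$, the vector $\bC\bU\bg-\bU\bC_b\bg$ is a sum of $k-1$ delayed and truncated copies of $\bH\bg$. Its norm is therefore at most $\|\bg\|/b$, and so
\[
b^{-1/2}\fro{\bC\bU\bP_0}\ge b^{-1/2}\fro{\bC\bU\bP}\ge\sqrt{k/b}\,\fro{\bC_b\bP}-1/b.
\]
By \eqref{eq:equal} and the triangle inequality,
\[
(1+1/b)^2\Delta^2\ge\|\bC\bar\bz\|^2+\frac kb\fro{\bC_b\bP}^2.
\]
Average this inequality and \eqref{eq:signs} with weights $1-\tau^2$ and $\tau^2$. With $\bW=\bP+\tau(\bI-\bP)$, the result is
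\[
(1+1/b)^2\Delta^2\ge(1-\tau^2)\|\bC\bar\bz\|^2+\frac kb\fro{\bC_b\bW}^2.
\]
Apply Lemma~\ref{lem:dual} with $h=b$, $\kappa=k$ and $\bz=\sqrt{1-\tau^2}\,\bar\bz$ to get
\[
(1+O(\eps))L(\bC)\ge\sqrt{1-\tau^2}\,k+\sqrt k\,(\tau u_r+v_r)-O(\sqrt k\ln\ln b).
\]
For $\tau=u_r/\sqrt{k+u_r^2}$, the main terms add up to $\Phi(r)$. The claim follows because $\Phi(r)\ge\sqrt k\,\ell$.
\end{proof}

\paragraph{Step 3: Non-Negative Strategies, Banded Strategies and Min-Sep Participation}
Here we apply Lemma~\ref{lem:dual} to blocks slightly shorter than an epoch.

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
For $0\le e<k$ and $1\le j\le i\le b$, we have $(\bC\bU)[eb+i,j]=\sum_{l=0}^ec_{lb+i-j}$. Under either hypothesis, this has absolute value at least $|c_{i-j}|$.

Let $h=\lceil\eps^2b\rceil$, and choose $\lfloor b/h\rfloor$ disjoint intervals of length $h$ in $[b]$. Let $\Omega$ be the set of positions $(eb+i,j)$ with $j\le i$ in a common interval. The squared Frobenius norm of $\bC\bU$ on $\Omega$ is at least $k\lfloor b/h\rfloor\fro{\bC_h}^2$. Each row has at most $h$ positions in $\Omega$. So the matrix $\bC\bU-\bC\bU\bP_0=\bC\bar\bz\one_b^\top$ has norm at most $\sqrt h\,\Delta$ on $\Omega$. With $\kappa=kh\lfloor b/h\rfloor/b$, it follows that
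\[
b^{-1/2}\fro{\bC\bU\bP_0}\ge\sqrt{\kappa/h}\,\fro{\bC_h}-\sqrt{h/b}\,\Delta.
\]
Then \eqref{eq:equal} gives $(1+\sqrt{h/b})^2\Delta^2\ge\|\bC\bar\bz\|^2+\frac\kappa h\fro{\bC_h}^2$. Apply Lemma~\ref{lem:dual} with $\bP=\bI$ and $r=1$. This proves the claim, since $\kappa=(1-o(1))k$ and $\ln h=(1-o(1))\ln b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(c)]
Let $h=\lceil\eps b\rceil$, and consider the windows $e(b+h)+[h]$ for $e\ge0$. The number of them that end by time $(1-\eps)n$ is $\kappa=\lfloor((1-\eps)n+b)/(b+h)\rfloor$. Thus $(1-O(\eps))k\le\kappa\le k$. Choose one uniformly random step from each of these windows, independently. This is a valid min-sep pattern. Let $\bz$ be the mean of its indicator vector, and put $\bP=\bI-\one_h\one_h^\top/h$. The covariance of the indicator vector is block diagonal, with one block $\bP/h$ for each window. So the squared min-sep sensitivity is at least $\|\bC\bz\|^2+\frac\kappa h\fro{\bC_h\bP}^2$. Lemma~\ref{lem:dual} with $r=1$ and $\tau=0$ gives the lower bound.

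For a Toeplitz strategy with non-negative, non-increasing coefficients, the min-sep sensitivity is the norm of the sum of columns $1,b+1,\dots,(k-1)b+1$~\cite[Theorem 2]{KL}. Positive BLTs therefore have the same loss under both kinds of participation. Theorem~\ref{thm:main}(a) gives the upper bound.
\end{proof}

\paragraph{Step 4: Bounding the Carry-Over Rank}
Real Vandermonde matrices are known to have low numerical rank~\cite{BT}. The following elementary form of that fact is enough here.

\begin{lemma}\label{lem:moments}
For each $\delta\in(0,1)$, there is a subspace $V_\delta\subseteq\R^b$ of codimension $O(\ln b\cdot\ln(b/\delta))$ with the following property. Let $\mu$ be a signed measure on $[-1,1]$ with total variation $\|\mu\|$. Define $\bGam\in\R^{(n-b)\times b}$ by $\bGam[i,j]=\int\lambda^{b+i-j-1}d\mu(\lambda)$. Then $\|\bGam\bg\|\le\delta\sqrt n\,\|\mu\|\,\|\bg\|$ for all $\bg\in V_\delta$.
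\end{lemma}

\begin{proof}
Put $P_{\bg}(x)=\sum_jg_jx^{b-j}$, so that $(\bGam\bg)_i=\int\lambda^{i-1}P_{\bg}(\lambda)\,d\mu$. For $|x|\le1+1/b$, we have $|P_{\bg}(x)|\le3\sqrt b\,\|\bg\|$. This region contains the discs with centers $\pm(1-2^{-l})$ and radii $2^{-l}+1/b$, for $0\le l\le\lceil\log_2b\rceil$. The concentric discs of half these radii cover $[-1,1]$.

Let $V_\delta$ consist of those $\bg$ for which $P_{\bg}$ vanishes to order at least $\lceil\log_2(3\sqrt b/\delta)\rceil$ at every center. The Schwarz lemma gives $|P_{\bg}|\le\delta\|\bg\|$ on $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $\bC=T_n(f)$ be a Toeplitz strategy with $L(\bC)\le n$, and put $\bL=T_n(\log f)$. Then $\|\bL^j\|\le\chi M^j$ for all $j\ge0$, where $\chi=24n^3$ and $M=O(\ln^2n)$.
\end{lemma}

\begin{proof}
Both factors of $L(\bC)$ are at least $1$, so both are at most $n$. Hence the first columns of $\bC$ and $\bC^{-1}=\bA^{-1}\bB$ have norms at most $n$ and $2n$. Let $F$ and $\hat F$ be the truncations of $f$ and $1/f$ to degree $n-1$. On the unit disc, $|F|\le n^{3/2}$ and $|\hat F|\le2n^{3/2}$. The polynomial $F\hat F-1$ is divisible by $x^n$, so the Schwarz lemma gives $|F\hat F-1|\le3n^3|x|^n$ there.

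Let $\rho_0=(6n^3)^{-1/n}$. For $|x|\le\rho_0$, we obtain $\frac14n^{-3/2}\le|F(x)|\le n^{3/2}$. So $\log F$ is analytic on this disc, with $\log F(0)=0$. The Schwarz integral formula reads
\[
\log F(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\rho_0e^{\mathrm i\theta}+x}{\rho_0e^{\mathrm i\theta}-x}\,\ln|F(\rho_0e^{\mathrm i\theta})|\,d\theta.
\]
For $|x|\le\rho:=(1-1/n)\rho_0$, the kernel has $L^1$ norm $O(\ln n)$. Hence $|\log F(x)|\le M=O(\ln^2n)$ there.

Let $\bm D=\operatorname{diag}(\rho,\dots,\rho^n)$. Since $\log F\equiv\log f\bmod x^n$, we have $\bm D\bL\bm D^{-1}=T_n(\log F(\rho x))$, and this matrix has norm at most $M$. Finally, $\|\bm D\|\,\|\bm D^{-1}\|\le\rho^{-n}\le24n^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
(a) We have $\sum_{l=0}^dp_lc_{t-l}=0$ for $t>d$. So each column $j\le b-d$ of $\bH$ is a combination of the next $d$ columns, and $\operatorname{rank}\bH\le d$.

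(b) Apply Lemma~\ref{lem:moments} to the measure with mass $\alpha_i$ at $\lambda_i$, for which $\bGam=\bH$. Take $\delta=n^{-3/2}/(3+\|\ba\|_1)$, and use $n\le b^2$.

(c) Write $f$ in lowest terms. Its denominator divides $\prod_i(1-\lambda_ix)$. Since $1/f$ is also a BLT, its numerator divides $\prod_i(1-\hat\lambda_ix)$. After replacing unused decays by $0$, we have $f=\prod_{i=1}^d(1-\hat\lambda_ix)/(1-\lambda_ix)$. For $t\ge1$, the coefficient of $x^t$ in $\log f$ is
\[
\sum_{i=1}^d\frac{\lambda_i^t-\hat\lambda_i^t}{t}=\sum_{i=1}^d\int_{\hat\lambda_i}^{\lambda_i}\lambda^{t-1}d\lambda=\int\lambda^{t-1}d\mu,
\qquad\|\mu\|\le2d.
\]
Split $\bL=T_n(\log f)$ after its first $b$ rows and columns. From $\bC=\exp\bL$ we get
\[
\bL=\begin{pmatrix}\bL_0&\bm0\\ \bGam&\bL_1\end{pmatrix},\qquad
\bH=\sum_{i,j\ge0}\frac{\bL_1^i\,\bGam\,\bL_0^j}{(i+j+1)!}.
\]
By Lemma~\ref{lem:log}, $\|\bL_0^j\|,\|\bL_1^j\|\le\chi M^j$ and $\|\bGam\|\le\chi M$.

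For an integer $N$, let $V=\{\bg:\bL_0^j\bg\in V_\delta\text{ for }0\le j<N\}$. Take a unit vector $\bg\in V$. Use Lemma~\ref{lem:moments} on the terms with $j<N$, and only the norm bounds on the others. There are $l+1$ terms with $i+j=l$, so
\[
\|\bH\bg\|\le2d\delta\sqrt n\,\chi^2e^M+\chi^3M\sum_{l\ge N}\frac{M^l}{l!}
\le2d\delta\sqrt n\,\chi^2e^M+\chi^3Me^{2M}2^{-N}.
\]
As $n\le b^2$, this is at most $1/n$ for some $N=O(\ln^2b)$ and some $\delta$ with $\ln(1/\delta)=O(\ln d+\ln^2b)$. The codimension of $V$ is at most $N$ times that of $V_\delta$, which is $O(\ln^3b\,(\ln d+\ln^2b))$ in total.
\end{proof}

\paragraph{Step 5: A Spectral Upper Bound and Two Building Blocks}
From now on, $\eps>0$ is fixed and small, and $b\ge b_0(\eps)$. Angles are taken in $[-\pi,\pi]$. Put $\omega=|1-e^{\mathrm i\theta}|$, so that $2|\theta|/\pi\le\omega\le|\theta|$ and $1/\omega=1/|\theta|+O(1)$. For a function $R$ on the circle, define its mean and its \emph{fold} by
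\[
\langle R\rangle=\frac1{2\pi}\int_{-\pi}^\pi R\,d\theta,\qquad R^\sharp(\theta)=\frac1b\sum_{j=0}^{b-1}R(\theta+2\pi j/b).
\]
Let $\psi(x)$ be the average of the monomials $x^t$ over $0\le t<\lceil\eps n\rceil$, and let $a(x)=(1-x^n\psi(x))/(1-x)$. The first $n$ coefficients of the polynomial $a$ equal $1$, and the rest decrease linearly to $0$. On the circle, $|\psi|\le\min\{1,2/(\eps n\omega)\}$. With $\theta_1=1/(\eps^2b)$, this gives
\begin{equation}\label{eq:a}
\langle|a|^2\rangle\le(1+\eps)n,\qquad |a|\le\frac2\omega,\qquad |a|\le\frac{1+\pi\eps}\omega\ \text{ for }|\theta|\ge\theta_1.
\end{equation}

\begin{lemma}\label{lem:spec}
Let $f$ be a real rational function with $f(0)=1$ and no zeros or poles in the closed unit disc. If $R$ is a positive multiple of $|f(e^{\mathrm i\theta})|^2$, then
\[
L(T_n(f))\le\cL(R):=\big(k\cdot\max R^\sharp\cdot\langle|a|^2/R\rangle\big)^{1/2}.
\]
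\end{lemma}

\begin{proof}
We may assume $R=|f|^2$. A column $\bg$ of an admissible $\bG$ has generating polynomial $x^{j-1}g(x^b)$ for some polynomial $g$. By Parseval's identity,
\[
\|\bC\bg\|^2\le\langle R\,|g(e^{\mathrm ib\theta})|^2\rangle=\langle R^\sharp|g(e^{\mathrm ib\theta})|^2\rangle\le\max R^\sharp\cdot\|\bg\|^2.
\]
Sum over the columns and use $\fro{\bG}^2\le k$. Also, $\bb$ consists of the first $n$ coefficients of $a/f$, so $\|\bb\|^2\le\langle|a|^2/R\rangle$.
\end{proof}

The sensitivity estimate above is a Toeplitz form of the spectral norm bound in~\cite{CMRT}. We will make $R^\sharp$ nearly constant, which is Nyquist's criterion~\cite{Nyq} for the columns of one slot to be orthogonal. Such orthogonality was observed in numerically optimized dense strategies in~\cite{CMRT}.

The first building block approximates $1/\omega$ on a band. It is a quadrature on a geometric grid, as in the rational approximation of the square root in~\cite{DMPST}. For $1/b\le s_0\le s_1$, put
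\[
S_{s_0,s_1}(\theta)=\frac{2\eps}\pi\sum_s\frac{s}{s^2+\omega^2},
\]
where $s$ runs over the numbers $s_0e^{j\eps}\le s_1$ with $j\ge0$. The logarithm of the summand is $1$-Lipschitz in $\ln s$. Comparing the sum with an integral gives
\begin{equation}\label{eq:Slow}
\omega S_{s_0,s_1}\ge\frac{2e^{-\eps}}{\pi}\Big(\arctan\frac{s_1}\omega-\arctan\frac{s_0}\omega\Big),
\quad\text{which is at least }1-O(\eps)\text{ if }\frac{s_0}{2\eps}\le\omega\le2\eps s_1.
\end{equation}
The function $S=S_{s_0,s_1}$ decreases in $|\theta|$, so $S^\sharp\le\langle S\rangle+2S(0)/b$. We have $S(0)=O(1/s_0)=O(b)$ and $\langle s/(s^2+\omega^2)\rangle=(s^2+4)^{-1/2}\le\frac12$. Also, $\eps\sum_ss=O(s_1)$. Therefore
\begin{equation}\label{eq:Sup}
S_{s_0,s_1}^\sharp\le\frac1\pi\ln\frac{s_1}{s_0}+O(1),\qquad S_{s_0,s_1}=O(s_1/\theta^2).
\end{equation}

The second building block is a narrow peak. With $\eta=\eps^2$ and $s_*=2\sinh(\eta/2b)\in[\eta/b,2\eta/b]$, put
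\[
K(\theta)=\frac{\tanh(\eta/2)}b\cdot\frac{\sinh(\eta/b)}{\cosh(\eta/b)-\cos\theta}=\frac{K(0)}{1+\omega^2/s_*^2},\qquad 1-\eps\le K(0)\le1.
\]
The Poisson kernel expansion $\sinh t/(\cosh t-\cos\theta)=\sum_{l\in\mathbb Z}e^{-t|l|+\mathrm il\theta}$ shows that
\begin{equation}\label{eq:phi}
\phi:=bK^\sharp=\frac{\tanh(\eta/2)\sinh\eta}{\cosh\eta-\cos b\theta}\in(0,1],\qquad\langle\phi\rangle\le\eps^2.
\end{equation}
We record two more facts. First, $K\le s_*^2/\omega^2$. So if we sum over the harmonics $2\pi j/b$ at circular distance at least $2\pi/b$ from $\theta$, then
\begin{equation}\label{eq:far}
\sum_jK(\theta-2\pi j/b)=O(\eps^4).
\end{equation}
Second, if $R\ge bwK$ with $w\ge1$, then \eqref{eq:a} gives
\begin{equation}\label{eq:lowband}
\frac1{2\pi}\int_{|\theta|\le\theta_1}\frac{|a|^2}R\,d\theta
\le\frac{(1+\eps)n+4\theta_1/(\pi s_*^2)}{(1-\eps)bw}\le(1+O(\eps))\frac kw+O_\eps(1).
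\end{equation}

\paragraph{Step 6: Positive BLTs}
Sums of the building blocks are the spectra of positive BLTs.

\begin{lemma}\label{lem:pos}
Let $R=1+\sum_{i=1}^dw_i/(s_i^2+\omega^2)$, with $w_i>0$ and $0<s_1<\dots<s_d$. Then $R$ is a positive multiple of $|f|^2$, where $f=\prod_i(1-\hat\lambda_ix)/(1-\lambda_ix)$ and $1>\lambda_1>\hat\lambda_1>\dots>\lambda_d>\hat\lambda_d>0$.
\end{lemma}

\begin{proof}
View $R$ as a rational function of $\omega^2$. It changes sign between consecutive poles, and also on $(-\infty,-s_d^2)$. Hence $R=\prod_i(\hat s_i^2+\omega^2)/(s_i^2+\omega^2)$ with $s_1<\hat s_1<\dots<s_d<\hat s_d$. Now use
\begin{equation}\label{eq:factor}
|1-\lambda e^{\mathrm i\theta}|^2=\lambda\,(s^2+\omega^2),\qquad s=\lambda^{-1/2}-\lambda^{1/2},
\end{equation}
where $\lambda\mapsto s$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(a)]
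Take $R=1+b\sqrt k\,K+S_{1/b,1/\eps}$. By Lemmas~\ref{lem:pos} and~\ref{lem:mp}, it corresponds to a BLT of degree $O_\eps(\ln b)$ with positive scales and $\sum_i\alpha_i<\sum_i\alpha_i/\lambda_i<1$. By \eqref{eq:Sup} and \eqref{eq:phi}, $R^\sharp\le\sqrt k+\ell+O_\eps(1)$. For $|\theta|\ge\theta_1$, the bounds \eqref{eq:a} and \eqref{eq:Slow} give $|a|^2/R\le(1+O(\eps))/\omega$. Together with \eqref{eq:lowband}, this yields $\langle|a|^2/R\rangle\le(1+O(\eps))(\sqrt k+\ell)+O_\eps(1)$. Apply Lemma~\ref{lem:spec}, and note that $O_\eps(1)\le\eps\ell$ for large $b$.
\end{proof}

\paragraph{Step 7: Notches at the Harmonics}
Write $u=u_J$, $v=v_J$ and $w=\sqrt{k+u^2}$. Since $J\ge b^\eps$, we may assume $u\ge1/\eps$. Let $S'=S_{1/b,J/b}$ and $S''=S_{J/b,1/\eps}$, and define
\begin{equation}\label{eq:R}
\nu(\theta)=1+\eps-\sum_{|j|\le J}K(\theta-2\pi j/b),\qquad R=1+bwK+\frac wu\,\nu S'+S''.
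\end{equation}
As $2J+1\le b$, we have $\eps\le1+\eps-\phi\le\nu\le1+\eps$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}(b)]
\emph{Degree.} Each sum $K(\theta-t)+K(\theta+t)$ is a rational function of $\cos\theta$ of degree at most $2$. So $R$ is a rational function of $\cos\theta$ of degree at most $2J+O_\eps(\ln b)\le3J$. It is finite and positive on the circle. Apply the Fej\'er--Riesz theorem to its numerator and denominator. This writes $R$ as a positive multiple of $|q/p|^2$, where $p,q$ are real, have degree at most $3J$, have no zeros in the closed unit disc, and satisfy $p(0)=q(0)=1$.

\emph{Sensitivity.} For $|\theta|\le J/b$, \eqref{eq:far} gives $\nu\le1-\phi+O(\eps)$. By \eqref{eq:Sup}, the points outside this range contribute at most $\frac1b\sum_{l\ge0}O\big(Jb/(J+l)^2\big)=O(1)$ to the fold of $\nu S'$. Since $\phi$ has period $2\pi/b$,
\[
(\nu S')^\sharp\le(1-\phi+O(\eps))(u+O(1))+O(1)\le(1-\phi+O(\eps))\,u.
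\]
In the fold of $R$, the peak fills the gap left by the notches:
\[
R^\sharp\le w\phi+w(1-\phi+O(\eps))+v+O_\eps(1)=(1+O(\eps))w+v+O_\eps(1).
\]

\emph{Noise.} We bound the contributions to $\langle|a|^2/R\rangle$ from four ranges of $|\theta|$.
\begin{itemize}
\item The range $[0,\theta_1]$ contributes at most $(1+O(\eps))k/w+O_\eps(1)$, by \eqref{eq:lowband}.
\item On $[\theta_1,\eps J/b]$, use $R\ge\frac wu\nu S'$ and $1/\nu\le1/(1+\eps-\phi)\le1+\phi/\eps$. By \eqref{eq:a} and \eqref{eq:Slow},
\[
\frac{|a|^2}R\le(1+O(\eps))\,\frac uw\cdot\frac{1+\phi/\eps}{|\theta|}.
\]
Cover the range by consecutive periods of $\phi$ inside $[\theta_1,J/b]$. On each period, $1/|\theta|$ varies by a factor $1+O(\eps^2)$, and $1+\phi/\eps$ has mean at most $1+\eps$. The contribution is at most $(1+O(\eps))u^2/w$.
\item On $[\eps J/b,J/(\eps b)]$, use $R\ge S''$. For this block, $s_0/\omega\in[\eps,2/\eps]$ and $s_1\ge2s_0$. So \eqref{eq:Slow} gives $1/S''=O_\eps(\omega)$, and the contribution is $O_\eps(1)$.
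\item On $[J/(\eps b),\pi]$, we have $R\ge S''\ge(1-O(\eps))/\omega$. The contribution is at most $(1+O(\eps))v+O(1)$.
\end{itemize}
Since $(k+u^2)/w=w$, the total is at most $(1+O(\eps))(w+v)+O_\eps(1)$. As $w+v\ge\ell$, we conclude that
\begin{equation}\label{eq:LR}
\cL(R)\le(1+O(\eps))\sqrt k\,(w+v)=(1+O(\eps))\Phi(J).
\end{equation}
Lemma~\ref{lem:spec} finishes the proof.
\end{proof}

\paragraph{Step 8: Notches from Real Decays}
It remains to imitate \eqref{eq:R} using only real zeros and poles. We first approximate the exponential of a polynomial by a product of integer powers of real linear factors.

\begin{lemma}\label{lem:prod}
Let $P(y)=\sum_{j=1}^NP_jy^j$ be a real polynomial with $\sum_j|P_j|\le7^N$, where $N$ is sufficiently large. There are $t_1,\dots,t_{2N}\in(0,1)$ and integers $n_i$ with $\sum_i|n_i|\le e^{O(N\ln N)}$ such that
\[
\Big|P(y)-\sum_in_i\ln(1-t_iy)\Big|=O(1/N)\qquad\text{for all }y\in[0,1].
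\]
\end{lemma}

\begin{proof}
Let $t_i=i/(2N^3)$ for $0\le i\le2N$, and let $\Lambda_i$ be the Lagrange basis polynomials for these nodes. Fix $y$, and put
\[
F(t)=-\ln(1-ty)=\sum_{j\ge1}\frac{y^jt^j}j,\qquad I(t)=\sum_iF(t_i)\Lambda_i(t).
\]
Hermite's remainder formula is
\[
F(t)-I(t)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}\frac{F(\zeta)}{\zeta-t}\prod_{i=0}^{2N}\frac{t-t_i}{\zeta-t_i}\,d\zeta.
\]
It gives $|F-I|=O((8/N^2)^{2N+1})$ on the circle $|t|=N^{-2}$. Write $[t^j]$ for the coefficient of $t^j$. By Cauchy's estimate, $[t^j]I=y^j/j+O((64/N^2)^N)$ for $1\le j\le N$. Multiply by $jP_j$ and sum over $j$ to get
\[
\sum_{i=1}^{2N}m_i\ln(1-t_iy)=P(y)+O\big(N(448/N^2)^N\big),\qquad m_i=-\sum_jjP_j\,[t^j]\Lambda_i.
\]
The numbers $m_i$ do not depend on $y$. On $|t|=1$ we have $|\Lambda_i|\le(4N^3)^{2N}$, so $|m_i|\le e^{O(N\ln N)}$. Round each $m_i$ to an integer $n_i$. Since $|\ln(1-t_iy)|\le2/N^2$, this changes the sum by $O(1/N)$.
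\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}(c)]
Let $R$ be as in \eqref{eq:R}, and let $R_0$ be the same function with $\nu$ replaced by $1$. After merging equal poles, Lemma~\ref{lem:pos} applies to $R_0$ with degree $O_\eps(\ln b)$.

Consider the even function $\Psi=\ln(R/R_0)$. The ratio $R/R_0$ is a weighted average of $1$ and $\nu$, so $|\Psi|\le\ln(1/\eps)$. By \eqref{eq:far}, $\Psi=O(\eps)$ for $|\theta|\ge\theta_2:=2\pi(J+1)/b$. Note that $\theta_2<1$.

Next we bound the derivative of $\Psi$. The logarithmic derivative of $1/(s^2+\omega^2)$ in $\theta$ has absolute value at most $1/s$. Every $s$ that occurs in $K$, $S'$ or $S''$ is at least $\eta/b$. In particular, $|d\nu/d\theta|\le\phi b/\eta\le b/\eta$, while $\nu\ge\eps$. So $R$ and $R_0$ are sums of positive terms with logarithmic derivatives $O_\eps(b)$. It follows that $|d\Psi/d\theta|=O_\eps(b)$.

Put $s=J/b$, and change variables by
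\[
\omega=s\tan(\xi/2),\qquad y=\frac{1+\cos\xi}2=\frac{s^2}{s^2+\omega^2}.
\]
On $[0,\theta_2]$ we have $\omega=O(s)$, and hence $d\theta/d\xi=O(s)$. Define a function of $\xi\in[0,\pi]$ that equals $\Psi$ for $\theta\le\theta_2$ and is continued as a constant afterwards. It is $O_\eps(J)$-Lipschitz, and it differs from $\Psi$ by $O(\eps)$. By Jackson's theorem, it is within $\eps$ of a cosine polynomial in $\xi$ of degree at most $N$, where $J\le N=O_\eps(J)$.

The coefficients of this cosine polynomial are $O_\eps(1)$. Moreover, $\cos j\xi$ is a shifted Chebyshev polynomial in $y$, whose coefficients have absolute sum at most $6^j$. We thus obtain a polynomial in $y$ of degree at most $N$ that is within $O(\eps)$ of $\Psi$. For large $b$, its coefficients have absolute sum at most $7^N$. Apply Lemma~\ref{lem:prod} to its non-constant part. This shows that
\[
\tilde R=R_0\prod_i(1-t_iy)^{n_i}=R_0\prod_i\Big(\frac{(1-t_i)s^2+\omega^2}{s^2+\omega^2}\Big)^{n_i}
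\]
is everywhere within a factor $e^{O(\eps)}$ of a constant multiple of $R$. By \eqref{eq:LR}, $\cL(\tilde R)\le(1+O(\eps))\Phi(J)$.

By \eqref{eq:factor}, $\tilde R$ is a positive multiple of $|f|^2$, where $f=\prod_{i=1}^D(1-\hat\lambda_ix)/(1-\lambda_ix)$, all decays lie in $(0,1)$, and $\ln D=O_\eps(J\ln J)$. Lemma~\ref{lem:spec} bounds the loss of $T_n(f)$. The loss is continuous in the decays, so we may perturb them within $(0,1)$ until all $2D$ are distinct. Then $T_n(f)\in\cR_D$ by Lemma~\ref{lem:mp}.
\end{proof}

\section{Discussion and Open Problems}

For the max loss of prefix sums with long epochs, our results show which BLTs are worth optimizing over, to leading order. The positive class of~\cite{MP} matches all Toeplitz strategies under min-sep participation, once $d\ge\ln^2b$. Under cyclic participation, it matches all recurrences of the same degree when $\ln^2b\le d\le b^{o(1)}$. With polynomially many buffers and $k$ of order $\ln^2b$, general recurrences are better by a constant factor. No extension of the inversion theorem that keeps the decays in $[-1,1]$ can recover this gain at polynomial degree.

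The separation is asymptotic, and our error terms decay only with $\ln b$. We make no claim about its size at the epoch lengths used in practice. Optimizing the spectrum \eqref{eq:R} numerically would be a way to find out.

Two theoretical questions remain. Lemma~\ref{lem:dual} uses the Toeplitz structure, so it does not cover recurrences whose coefficients vary with time. What is the sharp tradeoff for those? And how do the three classes compare under the Frobenius loss, or with amplification by sampling?

\appendix
\section{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$k$, $b$, $n=kb$ & Number of epochs, steps per epoch, and total steps\\
$T_n(f)$ & Lower-triangular Toeplitz matrix generated by $f$\\
$L(\bC)$, $L^\star$ & Max loss, and its infimum over Toeplitz strategies\\
$\cP_d\subseteq\cR_d\subseteq\cG_d$ & Positive BLTs, real inversion-closed BLTs, general recurrences\\
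$\ell$, $u_r$, $v_r$ & $\pi^{-1}\ln b$, $\pi^{-1}\ln r$, and $\pi^{-1}\ln(b/r)$\\
$\Phi(r)$ & $\sqrt k\,(\sqrt{k+u_r^2}+v_r)$, with $r$ capped at $b$\\
$\bH$, $\rk(\bC)$ & Block of $\bC$ below $\bC_b$, and the carry-over rank\\
$\langle R\rangle$, $R^\sharp$ & Mean and fold of a spectrum $R$\\
$S_{s_0,s_1}$, $K$, $\nu$ & Band approximation of $1/\omega$, narrow peak, and notch factor\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
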